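# Strategyproof Rounding of Dollar Shares Must Be Systematic When Every Cluster Distributes More Than Three Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Exact Dollar Partition mechanism of Aziz, Lev, Mattei, Rosenschein and Walsh, peer reviews divide $k$ seats fractionally among $\ell$ clusters, and a lottery rounds the shares. We determine how far this rounding step can be improved. We allow any rule that sees how much each cluster gave to each other cluster, fills exactly $k$ seats, and rounds every share up or down.

Suppose that $\ell\ge3$, reviews are real-valued, and every cluster distributes more than three seats (for equal clusters, $k>3\ell$). We prove that the deterministic strategyproof rules form a single explicit family, whose only parameters are a cyclic order of the clusters and one real offset. For $\ell\ge4$ equal clusters this fails when $k<\ell$. Under the assumptions of the classification, the only unbiased lottery that can remain strategyproof after its seed is published is systematic sampling, in an order drawn independently of the reviews. Publishing the seed also rules out ex post committee monotonicity and, for $\ell\geq 4$, negative correlation.

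## 1. Introduction

Communities that hand out grants or prizes often ask the applicants to judge one another. They want reviewers to gain nothing by distorting their reviews. They also want a procedure that losing applicants can check. Checking is easiest if the procedure is deterministic, or if all random choices are made in public before reviewing begins.

Exact Dollar Partition [2] meets the first demand. It splits the agents into clusters, lets them review only outsiders, and gives each cluster a fractional share of the $k$ seats according to the reviews it receives. A lottery then rounds the shares. An agent cannot change her probability of selection, but this guarantee gives no protection against an agent who knows the random bits.

Aziz et al. show that no deterministic strategyproof rule can replace the lottery [2, Theorem 4]. Their proof concerns rules that see only the shares. The mechanism also knows where each share came from, and a rule could use that information in arbitrarily complicated ways. We find all the ways that work.

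**Contributions.** Assume that there are at least three clusters, that reviews are real-valued, and that each cluster distributes more than three seats. First, we prove that a deterministic rounding rule is strategyproof if and only if it is one of the *cyclic rules* of Section 4. We assume no monotonicity, symmetry or measurability. The constant three cannot be replaced by any constant below one.

Second, we characterize systematic sampling by incentives. With an order drawn independently of the reviews, it is the only unbiased rounding that is a lottery over strategyproof rules. For four or more clusters, this excludes pipage rounding, Sampford's method, and the lottery of [2], however their random bits are used.

Third, we show that no choice of deterministic strategyproof rules for $k$ and $k+1$ seats is committee monotone.

## 2. Discussion and Related Work

Impartial division of a divisible good is due to de Clippel, Moulin and Tideman [9]. Impartial selection was introduced by Alon et al. [3] and by Holzman and Moulin [12], who found strong limits on deterministic mechanisms. Cembrano, Griesbach and Stahlberg [7] give approximation guarantees for deterministic selection with weights. For allocating one object, Niemeyer and Preusser [14] show that deterministic strategyproof mechanisms do not in general suffice to implement the randomized ones. We describe the corresponding gap exactly for Dollar shares.

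Systematic sampling is due to Madow [13], and Grimmett [11] proposed it for apportionment. Later work has sought lotteries with further properties. Gölz, Peters and Procaccia [10] combine quota and unbiasedness with ex post committee monotonicity, and Cembrano et al. [6] describe such methods polyhedrally. Correa et al. [8] and Aziz, Mackenzie and Suzuki [4] prove monotonicity properties of Sampford's method that systematic sampling lacks. In that literature the recipients do not report one another's shares. When they do, and the seed is public, our results single out the older method.

Two ingredients have familiar sources. Using the other agents' reports in place of random bits is known from hat puzzles and the derandomization of auctions [1]. The additive decomposition that opens the proof of Lemma 4 is standard for impartial division among three agents (cf. [9]). We know of no earlier classification of strategyproof rounding rules for Dollar shares.

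## 3. Setup and Existing Mechanisms

There are $n$ agents in clusters $C_1,\dots,C_\ell$, where $\ell\ge3$. Write $L=\{1,\dots,\ell\}$. Each agent divides a weight of $k/n$ among the outsiders she reviews, so cluster $i$ distributes a *budget* $w_i=k|C_i|/n$. Apart from Proposition 1, our results hold for arbitrary positive real budgets with integer sum $k$, subject to the stated bounds.

A *profile* is a nonnegative real matrix $a=(a_{ij})_{i,j\in L}$ with zero diagonal and row sums $w_i$. The *share* of cluster $j$ is $s_j=\sum_i a_{ij}$. A *rule* $t$ assigns to every profile integers
$$t_j\in\{\lfloor s_j\rfloor,\lceil s_j\rceil\}\qquad\text{with}\qquad\sum_j t_j=k.$$
Its *errors* are $e_j=t_j-s_j$. We write $\{x\}$ for the fractional part of $x$, and $\mathbb T=\mathbb R/\mathbb Z$.

### 3.1 Mechanisms

A rule defines a peer selection mechanism: choose the $t_j$ best-scoring agents of each $C_j$, breaking ties in a fixed order. Exact Dollar Partition draws these numbers using a lottery called AllocationFromShares.

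*Systematic sampling* lays intervals of lengths $s_j$ end to end in a given order and draws $\xi$ uniformly from $\mathbb T$. Each cluster gets one seat for every point of $\xi+\mathbb Z$ in its interval.

### 3.2 Properties

A rule is *impartial* if $t_j$ does not depend on row $j$, for every $j$. A randomized rule is *unbiased* if $\mathbb E t_j=s_j$ at every profile. It is *universally impartial* if it is a lottery over impartial rules. This is the property needed when the seed is public.

**Proposition 1.** *Suppose that $|C_j|\ge k$ for all $j$, as in [2], and that each agent reviews someone in every other cluster. Then no agent can affect her own selection if and only if the rule is impartial.*

*Proof.* The ranking within $C_j$ is set by outsiders, so impartiality suffices. Conversely, suppose that changing row $j$ from $a_j$ to $a'_j$ changes $t_j$. Let the members of $C_j$ switch one at a time from the proportions $a_j/w_j$ to $a'_j/w_j$. At some step $t_j$ changes. Row $j$ depends only on how many members have switched, so we may assign that step to the agent ranked $\lceil s_j\rceil$ in $C_j$. She changes her own selection. ∎

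## 4. Cyclic Rules

Order the clusters, say as $1,\dots,\ell$, and fix an offset $\theta\in\mathbb R$. Define the *cuts* $P_j$ and the allocation by
$$P_0=\theta-\sum_{h<i}a_{ih},\qquad P_j=P_{j-1}+s_j,\qquad t_j=\lfloor P_j\rfloor-\lfloor P_{j-1}\rfloor .$$
We call this a *cyclic rule*. It is systematic sampling in which the total weight given to earlier clusters replaces the random shift. Its errors are $e_j=\{P_{j-1}\}-\{P_j\}$.

**Example.** Let $\ell=4$, $k=16$ and $\theta=0$, and let the rows be
$$(0,1.5,2,0.5),\quad(1.2,0,1.1,1.7),\quad(0.9,2.4,0,0.7),\quad(1.3,0.8,1.9,0).$$
The cuts are $-8.5,-5.1,-0.4,4.6,7.5$, and the allocation is $(3,5,5,3)$. If cluster 2 reports $(1.8,0,1.1,1.1)$ instead, the allocation becomes $(4,5,5,2)$. Its own cuts, $-5.1$ and $-0.4$, do not move.

**Proposition 2.** *Every cyclic rule is an impartial rule.*

*Proof.* Each $t_j$ is $s_j$ rounded up or down, and the sum telescopes to $k$. Row $j$ contributes $-\sum_{h<j}a_{jh}$ to $P_0$ and the opposite amount to $s_1+\dots+s_{j-1}$. It therefore affects neither $P_{j-1}$ nor $P_j$. ∎

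Moving cluster 1 to the end and replacing $\theta$ by $\theta+w_1$ gives the same rule. We may thus picture the clusters on a circle, with a cut in $\mathbb T$ between each pair of neighbors. Putting $i$ first in the order shows:

> **(★)** If $i,p,q$ appear in this cyclic order and $i$ moves weight $\delta\in\mathbb R$ from $q$ to $p$, then the cuts on the way from $p$ to $q$ increase by $\delta$. The other cuts stay fixed.

At a profile with integer shares all cuts agree modulo 1. We call their common value the *phase* at that profile. The cyclic order and the phase at one such profile determine the rule.

## 5. There Are No Other Rules

**Theorem 1.** *Let $\ell\ge3$ and $w_i>3$ for all $i$. Then every impartial rule is cyclic.*

We assume these hypotheses until Section 5.4. We first derive linear identities that the errors of any impartial rule satisfy. We then identify the rule at certain profiles where at most three shares are fractional. Finally, we use the identities to extend this to all profiles.

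### 5.1 Identities Forced by Impartiality

Call a family $d=(d_j)_{j\in L}$ of real functions of the profile *admissible* if:

- $d_j$ does not depend on row $j$;
- $\sum_j d_j=0$;
- $d_j=0$ whenever $s_j\in\mathbb Z$.

The errors of an impartial rule are admissible. So is the difference of two impartial rules.

A *chip* $(i;p,q)$, with $i,p,q$ distinct, is a positive weight in row $i$ that may be placed in column $p$ or in column $q$. A *background* for a list $M$ of chips is a nonnegative matrix $y$ that becomes a profile once all chips are placed. For a function $F$ of the profile, let $\Delta_MF(y)$ be the sum of $F$ over all $2^{|M|}$ placements, with a factor $-1$ for each chip placed in its second column. We use three elementary facts.

- **(a)** If $\Delta_MF\equiv0$, this remains true when chips are added.
- **(b)** $\Delta_MF$ is invariant under moving background weight between $p$ and $q$ in row $i$ if and only if adding a chip $(i;p,q)$ of any weight gives the zero function.
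- **(c)** If $\Delta_MF\not\equiv0$, this remains true when the weight of a chip is divided by a positive integer. This follows by telescoping.

**Lemma 1.** *Let $J\subsetneq L$. Let $F_j$, for $j\in J$, be functions of the rows in $J$ such that $F_j$ does not depend on row $j$ and $\sum_jF_j=0$. Suppose that for each $j\in J$, with at most one exception $f$, there is a constant $c_j$ such that $F_j=0$ whenever $c_j+\sum_{i\in J}a_{ij}\in\mathbb Z$. Then every $F_j$ is identically zero.*

*Proof.* Suppose not, and fix $o\notin J$. Choose $j_1$ with $F_{j_1}\not\equiv0$, taking $j_1=f$ if possible. Assume we have distinct $j_1,\dots,j_m\in J$ and a list $M$ of chips $(j_h;j_{h+1},o)$, for $h<m$, with $\Delta_MF_{j_m}\not\equiv0$. This holds for $m=1$.

Since $F_{j_m}$ ignores row $j_m$, there is a background $y$ with $\Delta_MF_{j_m}(y)\ne0$ in which that row gives everything to $o$. For $h<m$ we have $\Delta_MF_{j_h}\equiv0$, because $M$ has a chip in row $j_h$. As the functions sum to zero, some new index $j_{m+1}\in J$ has $\Delta_MF_{j_{m+1}}(y)\ne0$.

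This index is not $f$, since either $f=j_1$ or $F_f\equiv0$. No chip touches its column. So moving a suitable $\delta\in(0,1)$ from $o$ to $j_{m+1}$ in row $j_m$ makes $F_{j_{m+1}}$ vanish at every placement. Adding the chip $(j_m;j_{m+1},o)$ of weight $\delta$ therefore extends the sequence. This cannot continue forever. ∎

**Lemma 2.** *Let $d$ be admissible.*

1. *$d$ depends only on the entries of the profile modulo 1.*
2. *Let $S\subset L$ be nonempty and $f\notin S$. If $M$ has, in every row of $S$, a chip with both columns in $S\cup\{f\}$, then $\Delta_Md_j\equiv0$ for all $j$.*
3. *If $d_f\equiv0$ for some $f$, then $d\equiv0$.*

*Proof.* Each part is an application of Lemma 1.

For part 1, it suffices to compare two congruent values $a_i,a'_i$ of one row. Take $J=L\setminus\{i\}$ and $F_j=d_j(a_i,\cdot)-d_j(a'_i,\cdot)$.

For part 2, by (a) we may keep just one such chip in each row of $S$ and discard all others. Then $\Delta_Md_i\equiv0$ for $i\in S$. Fix the background rows in $S$, and take $J=L\setminus S$ and $F_j=\Delta_Md_j$. The only column of $J$ that a chip can touch is $f$.

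For part 3, fix row $f$ and take $J=L\setminus\{f\}$ and $F_j=d_j$. ∎

**Lemma 3.** *Let $d$ be admissible and let $i,f,q,r$ be distinct. For chips $A=(i;f,q)$, $B=(i;f,r)$ and $C=(i;q,r)$ of any weights, $\Delta_{A,B,C}\,d_f\equiv0$.*

*Proof.* Suppose not. Consider sequences $q=q_0,\dots,q_u$ and $r=r_0,\dots,r_v$ whose members are all distinct and lie outside $\{i,f\}$. Let $E$ consist of chips $(q_m;q_{m+1},i)$ for $m<u$ and $(r_m;r_{m+1},i)$ for $m<v$. Choose the sequences and weights so that $\psi=\Delta_{A,B,C,E}\,d_f\not\equiv0$ and $u+v$ is as large as possible.

Adding any chip $(q_u;h,i)$ gives zero, as the following cases show.

- If $h\in\{f,q_0,\dots,q_{u-1}\}$, apply Lemma 2(2) with $S=\{i,q_0,\dots,q_u\}$, using $A$ in row $i$.
- If $h=r_m$, apply it with $S=\{i,q_0,\dots,q_u,r_0,\dots,r_{m-1}\}$ and extra column $r_m$, using $C$ in row $i$.
- Otherwise use the maximality of $u+v$.

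So $\psi$ does not depend on row $q_u$. By symmetry it does not depend on row $r_v$. Fix a background $y$ with $\psi(y)\ne0$ in which both rows give everything to $i$.

Starting from $y$, place $A$ and $B$, and let $\alpha$ and $\beta$ be the amounts they put on $f$. Let rows $q_u$ and $r_v$ move $\{x\}$ and $\{x'\}$, respectively, from $i$ to $f$. Write $\chi(\alpha,\beta,x,x')$ for the resulting value of $\Delta_{C,E}\,d_f$.

The chips in $C,E$ avoid column $f$. Hence there is a constant $c$ such that $\chi=0$ whenever $c+\alpha+\beta+x+x'\in\mathbb Z$. By the first case above, differences of $\chi$ in $x$ do not depend on $\alpha$. They do not depend on $x'$ either: apply Lemma 2(2) with $S$ consisting of $i$ and both sequences, using $C$ in row $i$. Symmetrically, differences in $x'$ depend on neither $\beta$ nor $x$.

With $x^*=-c-\alpha-\beta$, we obtain
$$\begin{aligned}
\chi(\alpha,\beta,0,0)&=\chi(\alpha,\beta,0,0)-\chi(\alpha,\beta,x^*,0)=\chi(0,\beta,0,0)-\chi(0,\beta,x^*,0),\\
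\chi(0,\beta,x^*,0)&=\chi(0,\beta,x^*,0)-\chi(0,\beta,x^*,\alpha)=\chi(0,0,0,0)-\chi(0,0,0,\alpha).
\end{aligned}$$
Thus $\chi(\alpha,\beta,0,0)$ is a function of $\alpha$ plus a function of $\beta$. Its mixed difference, which is $\psi(y)$, is zero. This is a contradiction. ∎

### 5.2 The Rule near Integer Shares

Fix an impartial rule $t$ with errors $e$. By Lemma 2(1) we may treat profiles modulo 1.

A *sawtooth* is a function $\sigma(x)=\varepsilon\{\varphi+\varepsilon x\}$ on $\mathbb T$, where $\varepsilon=\pm1$ and $\varphi\in\mathbb T$. It has one downward jump. It is right-continuous if $\varepsilon=1$ and left-continuous if $\varepsilon=-1$. By inspecting one-sided jumps, we see that a sum of sawteeth, known up to an additive constant, determines the multiset of its summands.

**Lemma 4.** *Let $e_1,e_2,e_3:\mathbb T^3\to(-1,1)$ sum to zero, with $e_j$ independent of $x_j$. Suppose $e_j\equiv x_{j+1}-x_{j+2}\pmod1$, with indices modulo 3. Then there is a unique sawtooth $\sigma$ with $e_j=\sigma(x_{j+1})-\sigma(x_{j+2})$ for all $j$.*

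*Proof.* Setting $x_1=0$ in $e_1=-e_2-e_3$ writes $e_1$ as a function of $x_2$ minus a function of $x_3$. The two functions agree, since $e_1=0$ when $x_2=x_3$. The same holds for $e_2$ and $e_3$. As the errors sum to zero, the three functions obtained differ by constants, so one function $\sigma$ serves for all.

After adding a constant, $\sigma(x)\equiv x\pmod1$. The image of $\sigma$ has one point in each residue class, and any two of its points differ by less than 1. It is therefore $[c,c+1)$ or $(c,c+1]$ for some $c$. Up to a constant, $\sigma(x)$ is $\{x-c\}$ or $-\{c-x\}$. ∎

Let $X$ be the set of zero-diagonal matrices over $\mathbb T$ with row sums $w_i$ and column sums $0$. Call $b\in X$ *roomy* if it is represented by a nonnegative zero-diagonal matrix whose row sums are less than the budgets. Each row then has a spare unit, which it can split among the other clusters in any way.

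For roomy $b$ and three clusters, say $1,2,3$, define their *slice* through $b$ as follows. For $x\in\mathbb T^3$, each $j\in\{1,2,3\}$ moves $x_j$ from $j+2$ to $j+1$, with indices modulo 3. All other shares remain integers, so Lemma 4 applies.

By (★), the errors on the slice are those of a cyclic rule with phase $\varphi$ at $b$. The triple has orientation $(1,2,3)$ if $\varepsilon=1$ and $(1,3,2)$ otherwise. Both orientation and phase are determined by the errors on any one line through $b$ along which a single $x_j$ varies.

**Lemma 5.** *Let $b$ be roomy, and take four clusters, say $1,2,3,4$. Let $b(z,x)$ be the point $x$ of the slice of $1,2,3$, modified by letting cluster 4 split a spare unit among them as $z=(z_1,z_2,z_3)$. On the family of all $b(z,x)$, the errors of $t$ are those of a single cyclic rule.*

*Proof.* For fixed $z$, apply Lemma 4 in the variables $(x_1+z_2,\;x_2-z_1,\;x_3)$. This gives sawteeth $\sigma_1^z,\sigma_2^z,\sigma_3^z$ with $e_j=\sigma^z_{j+1}(x_{j+1})-\sigma^z_{j+2}(x_{j+2})$ and
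$$\sigma_1^z(x)=\sigma_3^z(x+z_2),\qquad\sigma_2^z(x)=\sigma_1^z(x+z_3),\qquad\sigma_3^z(x)=\sigma_2^z(x+z_1).\tag{1}$$

The values of $z$ form a triangle. An *edge* of direction $\{p,q\}$ joins two values that differ by moving weight between $p$ and $q$. Call it *flat* if $\sigma_p^z$ is the same at both ends. By (1), using $\sigma_q^z$ gives the same notion.

Consider a parallelogram with directions $\{1,3\}$ and $\{2,3\}$. It corresponds to chips $(4;1,3)$ and $(4;2,3)$. Adding either $(3;1,4)$ or $(3;2,4)$ annihilates $e_1$, by Lemma 2(2) with $S=\{3,4\}$. By subtraction, so does adding $(3;1,2)$.

Hence the alternating sum of $\sigma_3^z$ over the four corners is a constant function. The two diagonals therefore carry the same multiset of sawteeth. It follows that one pair of opposite sides is flat, and that the other two sides are both flat or both not. By symmetry, this holds for any two directions.

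Let $r$ be the third index besides $p$ and $q$. An edge of direction $\{p,q\}$ can be translated, in the other two directions, until all weight not involved in the move lies on $r$. So flatness depends only on direction and length. If an edge is not flat, then one of its halves is not flat. Thus, if two directions had non-flat edges, some small parallelogram would have no flat side.

So all edges of two directions, say $\{1,3\}$ and $\{2,3\}$, are flat. Then $\sigma_3^z=\sigma$ does not depend on $z$, and
$$e_1=\sigma(x_2-z_1)-\sigma(x_3),\quad e_2=\sigma(x_3)-\sigma(x_1+z_2),\quad e_3=\sigma(x_1+z_2)-\sigma(x_2-z_1).$$
By (★), these are the errors of a cyclic rule that orders the four clusters as $(1,4,2,3)$ or its reverse. ∎

The family in Lemma 5 contains, for each of its four triples, a line through $b$ along which one member moves weight between the other two. The four triples therefore have the same phase, and their orientations come from one cyclic order.

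Consequently all triples in $L$ have a common phase $\varphi(b)$. Their orientations come from one cyclic order $\pi(b)$ of $L$. To see this, put cluster 1 first, and put $p$ before $q$ if $(1,p,q)$ is the orientation of that triple. Consistency on quadruples gives transitivity and the correct orientation of every other triple.

Let $R_b$ be the cyclic rule with order $\pi(b)$ and phase $\varphi(b)$ at $b$. It agrees with $t$ on all slices through $b$, and on all families of Lemma 5 through $b$.

**Lemma 6.** *Let $\ell\ge4$. On any open subset of $X$ consisting of roomy points, the map $b\mapsto R_b$ is locally constant.*

*Proof.* Let $V$ be the space of real matrices with zero diagonal and zero row and column sums. Adding $v\in V$ changes the phase of a cyclic rule with order $\pi$ by a linear form $u_\pi(v)$ with integer coefficients.

In an *exchange* of size $\delta$, one cluster moves $\delta$ from $q$ to $p$ and another moves $\delta$ from $p$ to $q$. A *rotation* of size $\delta$ is the move $x_1=x_2=x_3=\delta$ in a slice. For either kind of move $v$, some slice through $b+v$ lies in a family on which $t$ agrees with $R_b$. So whenever $b$ and $b+v$ are roomy,
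$$\varphi(b+v)\equiv\varphi(b)+u_{\pi(b)}(v).\tag{2}$$

Let $v$ be a small exchange of size $\delta$. Let $v'$ be a small rotation on any triple, of a size $\delta'$ with $2\delta'\notin\delta\mathbb Z+\mathbb Z$. Computing $\varphi(b+v+v')$ in two ways gives
$$u_{\pi(b+v)}(v')-u_{\pi(b)}(v')\equiv u_{\pi(b+v')}(v)-u_{\pi(b)}(v)\pmod 1.$$
The right side lies in $\delta\mathbb Z$. By (★), $u_\pi(v')=\pm\delta'$ according to the orientation of the triple in $\pi$. So the triple has the same orientation in $\pi(b+v)$ as in $\pi(b)$. Together with (2), this gives $R_{b+v}=R_b$.

It remains to check that exchanges span $V$, since every small element of $V$ is then a sum of boundedly many small exchanges. The space $V$ is spanned by the signed cycles of the bipartite graph joining row $i$ to column $j$ for $i\ne j$. Chordless cycles suffice. Each row misses only one column, so these are 4-cycles, which are exchanges, and 6-cycles that are rotations. A rotation is a sum of three exchanges with a fourth cluster. ∎

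### 5.3 Extension to All Profiles

*Proof of Theorem 1.* Fix a cluster $f$. For an ordering $\rho=(g_1,\dots,g_{\ell-1})$ of the other clusters, call the following entries *dependent*:
$$(f,g_1),\qquad(f,g_2),\qquad(g_m,g_{m+1})\ \text{ for }m\le\ell-2,\qquad(g,f)\ \text{ for }g\ne f.$$
Call the other off-diagonal entries *free*. Any values of the free entries extend uniquely and continuously to a point of $X$. Indeed, the dependent entries are fixed, in the order listed, by column $g_1$, row $f$, column $g_{m+1}$, and row $g$. The constraint on column $f$ then holds because $k$ is an integer.

Let $\eta=\min_iw_i-3>0$. Let $\Gamma_\rho\subset X$ consist of the points obtained from positive free entries whose sum in each row is less than $1+\eta$. This set is open and connected. Its points are roomy, because each row has at most two dependent entries. If $\ell=3$, one slice contains every profile modulo 1, and we are done. Assume from now on that $\ell\ge4$.

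*Step 1: a single candidate.* By Lemma 6, $R_b$ is constant on each $\Gamma_\rho$. Suppose that $\rho$ and $\rho'$ differ by swapping two neighbors. In each row, at most one entry is dependent for $\rho$ and free for $\rho'$. Representing that entry in $(0,1]$, we see that a point of $\Gamma_\rho$ with sufficiently small free entries also lies in $\Gamma_{\rho'}$.

So one cyclic rule $R$ agrees with $t$ on every slice through every point of every $\Gamma_\rho$. Put $d=t-R$. By Lemma 2(3), it suffices to prove $d_f\equiv0$.

*Step 2: profiles where $d_f$ vanishes.* We claim that $d_f(a)=0$ if, for some $\rho$:

1. in every row other than $f$, the free entries of $a$ are positive with sum less than $1+\eta$; and
2. for every $m\ge3$, the sum $\sum_{g\ne f}a_{g,g_m}$ falls short of an integer by an amount in $(0,1/\ell]$.

Let $b\in\Gamma_\rho$ have these shortfalls as the free entries of row $f$, and the free entries of $a$ elsewhere. Outside row $f$, the matrices $a$ and $b$ can differ modulo 1 only at $(g_1,g_2)$ and $(g_1,f)$. Replacing row $f$ of $a$ by that of $b$ does not change $d_f$. It gives a point on the slice of $f,g_1,g_2$ through $b$, which proves the claim.

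*Step 3: reduction to those profiles.* Suppose $d_f\not\equiv0$. The *position* of a chip is its row together with its unordered pair of columns. Choose a list $M$ of chips in distinct positions with $\psi=\Delta_Md_f\not\equiv0$, such that its set of positions is maximal. By (c), we may assume that the total chip weight is below a number $\tau>0$ with $\ell\tau<\min(\eta,1)$. By (b), $\psi$ is invariant under moves in every position that $M$ does not use.

By Lemma 2(2), every nonempty $S\subseteq L\setminus\{f\}$ contains a row with no chip having both columns in $S\cup\{f\}$. Removing such rows one at a time gives an ordering $\rho$ for which $M$ has no chip in any position $(g_m;g_{m+1},f)$.

For $g\ne f$, let $N_g$ be the set of columns $p$ for which $M$ uses the position $(g;p,f)$. By Lemma 3, row $g$ has no chip with both columns in $N_g$. So, without changing $\psi$, row $g$ may move weight within $N_g$, and between $f$ and any column outside $N_g$. Hence $\psi$ depends on row $g$ only through its total weight on $N_g$. By Lemma 2(1), only this total modulo 1 matters.

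We can therefore bring a background $y$ with $\psi(y)\ne0$ into the following form. In each row $g\ne f$:

- if $N_g$ is nonempty, its entries are positive and sum to at most 1;
- every column outside $N_g\cup\{g,f\}$ gets $\tau$;
- the remaining weight is on $f$.

Next, for $2\le m\le\ell-2$, let $g_m$ move less than one unit from $f$ to $g_{m+1}$, so that $\sum_{g\ne f}y_{g,g_{m+1}}$ falls short of an integer by exactly $1/\ell$. There is enough weight because all budgets exceed 3. These moves change neither $\psi(y)$ nor any free entry.

The chips weigh less than $\tau$ in total, so every placement on $y$ satisfies both conditions of Step 2. Hence $\psi(y)=0$, a contradiction. ∎

### 5.4 The Need for a Bound on the Budgets

**Proposition 3.** *If $\ell\ge4$ and two budgets are less than 1, then some impartial rule is not cyclic.*

*Proof.* Let $w_1,w_2<1$, and take a cyclic rule with order $1,\dots,\ell$. The cut $P_1$ and the sums $c_j=\sum_{i\ge3}a_{ij}$, for $j=1,2$, depend only on rows $3,\dots,\ell$. These clusters can give almost all their weight to one another. So for a suitable $\theta$, the conditions
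$$0<P_1<c_1<1-w_2,\qquad 0<c_2<1-w_1-P_1$$
define a nonempty open set $Z$ of values of those rows.

On $Z$ we have $s_1,s_2\in(0,1)$ and $(t_1,t_2)=(1,0)$, whatever rows 1 and 2 are. Changing this pair to $(0,1)$ on any subset of $Z$ gives another impartial rule. There are more such subsets than there are cyclic rules. ∎

For $\ell\ge4$ equal clusters, the classification thus holds when $k>3\ell$ and fails when $k<\ell$.

## 6. Analytical Comparisons with Other Mechanisms

Throughout this section all budgets exceed 3. By Theorem 1, a universally impartial rule is a cyclic rule with a random order and offset. As usual, we take these to be measurable.

### 6.1 Comparison with Apportionment Lotteries

**Theorem 2.** *Let $\ell\ge3$ and $w_i>3$ for all $i$. Every unbiased, universally impartial rule has, at each profile, the distribution of systematic sampling in a random order whose law does not depend on the profile. Conversely, every such sampling scheme has a universally impartial implementation.*

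*Proof.* For the converse, use a cyclic rule with the given random order and an independent uniform offset.

For the first claim, call a cyclic order up to reversal a *circuit*. For each circuit $\gamma$, fix a linear order representing it. Let $Q^\gamma_{j-}$ and $Q^\gamma_{j+}$ be the cuts before and after $j$ in that order when $\theta=0$. By (★), any cyclic rule with circuit $\gamma$ has errors $\sigma(Q^\gamma_{j-})-\sigma(Q^\gamma_{j+})$ for a sawtooth $\sigma$, whose sign records the orientation.

Put $H_\gamma(x)=\mathbb E[\mathbf 1_\gamma\,\sigma(x)]$, where $\mathbf 1_\gamma$ indicates that the random circuit is $\gamma$. Unbiasedness says that for every $j$,
$$\sum_\gamma\bigl(H_\gamma(Q^\gamma_{j-})-H_\gamma(Q^\gamma_{j+})\bigr)\equiv0.\tag{3}$$

Fix $\gamma$, label its order $1,\dots,\ell$, and take $j=1$. Apply to (3) the chips $(i;i-1,i+1)$ for $2\le i\le\ell-1$, all of the same irrational weight $\delta\in(0,1)$. Opening a circuit at a cut gives a line. By (★), the chip in row $i$ affects that cut exactly when $i$ lies between $i-1$ and $i+1$ on the line. So the only cut affected by all the chips is the cut of $\gamma$ between $\ell$ and $1$, and all other terms vanish.

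Row 2 has enough remaining weight to give this cut any value in $\mathbb T$. Thus the $(\ell-2)$-th difference of $H_\gamma$ with step $\delta$ vanishes everywhere. As $\delta$ is irrational, all Fourier coefficients of $H_\gamma$ at nonzero frequencies vanish.

Let $\xi$ be the jump point of $\sigma$. Almost everywhere, $\sigma(x)=\{x-\xi\}$ up to a constant. No Fourier coefficient of $\{x\}$ is zero, so $\mathbb E[\mathbf 1_\gamma\, e^{-2\pi\mathrm i\nu\xi}]=0$ for all integers $\nu\ne0$. Hence $\xi$ is uniform conditional on each circuit of positive probability.

At a fixed profile, almost surely no cut equals $\xi$. Each cluster then receives one seat per point of $\xi+\mathbb Z$ in its interval. ∎

**Corollary 1.** *Let $\ell\ge4$, $w_i>3$ for all $i$, and $0<x<1/2$. Consider profiles in which four shares have fractional parts $x,x,1-x,1-x$ and the others are integers. Any unbiased, universally impartial rule rounds up both clusters with part $x$ with probability at least $x/3$ at one such profile, and with probability at most $x/3$ at one such profile.*

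*Proof.* Fix four clusters. Starting from a roomy point, two moves assign the part $x$ to any chosen pair and $1-x$ to the other pair. Consider the circuit induced on the four clusters.

If the chosen two are adjacent, their intervals modulo 1 are consecutive and have total length below 1. They are never both rounded up. If they are opposite, their intervals coincide modulo 1, and both are rounded up with probability $x$.

The probabilities that the first cluster is opposite each of the other three sum to 1. One of them is at least $1/3$, and one is at most $1/3$. ∎

Pipage rounding and Sampford's method are negatively correlated [5, 15], so they round up both clusters with probability at most $x^2$. Every unbiased, universally impartial rule exceeds this bound somewhere by a factor of at least $1/(3x)$, which is unbounded as $x\to0$.

AllocationFromShares fails in the opposite direction. On these shares, its first allocation of positive probability rounds up both clusters with part $x$, and receives probability $x$. So none of the three lotteries has a universally impartial implementation.

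### 6.2 Comparison with Committee Monotone Methods

When the same reviews are used for $k+1$ seats, the budgets and the profile are multiplied by $(k+1)/k$. *Committee monotonicity* asks that no cluster then loses a seat. Without incentive constraints, this can be achieved ex post by an unbiased lottery [10].

**Theorem 3.** *Let $\ell\ge3$ and $w_i>3$ for all $i$. For any impartial rules for $k$ and $k+1$ seats, there are reviews at which some cluster loses a seat. For any lottery over such pairs of rules, there are fixed reviews at which this happens with positive probability.*

*Proof.* Both rules are cyclic. Let clusters $4,\dots,\ell$ give everything to cluster 1, and let cluster 1 give everything to cluster 2. Let clusters 2 and 3 give fractions $x_2,x_3\in(0,1)$ of their budgets to cluster 1 and the rest to each other.

By (★), $t_1=G_2(x_2)+G_3(x_3)$, where $G_i$ is an integer-valued step function with jumps spaced $1/w_i$ apart. At least two jumps lie in $(0,1)$. The rule for $k+1$ seats has the same form, with different spacings.

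The gain of cluster 1 is thus a sum of an integer step function of $x_2$ and one of $x_3$, each taking at least two values on open intervals. So on some open set the gain lies outside $\{0,1\}$. All gains sum to 1, so some cluster loses a seat there.

This open set contains a rational point. There are countably many rational points, so for any lottery one of them exhibits a loss with positive probability. ∎

## 7. Conclusion

Suppose that reviews are real-valued and each of at least three clusters distributes more than three seats. A designer who wants deterministic strategyproof rounding of Dollar shares can then choose only a cyclic order and an offset. An unbiased lottery with a public seed must be systematic sampling. Ex post committee monotonicity, and negative correlation for four or more clusters, require a secret seed.

We leave open the exact budget threshold, which lies between 1 and 3. Our proof also uses the continuum of possible reviews, so it does not classify the rules available on a coarse grading scale.
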